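# Collision-Free Resilient Formation Control with Bounded Inputs: Order-Optimal Time and a Threshold for False Detections

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$ speed-limited single integrators in obstacle-free $\mathbb R^d$, $d\ge2$. The normal agents must reach a formation in finite time while staying $\delta$ apart from one another. The network contains an $F$-local Byzantine set. Each agent's proximity sensor, of range $\rho$, detects every normal agent in range but may also report $H$ false points. The agents have memory, a common clock, common axes, and a bound $D$ on the extent of the initial and final configurations. Leaders may move during the transient.

We give two controllers for strongly $(2F+1)$-robust digraphs. At unit speed, and apart from one broadcast through the network, the first takes time $O(D+\delta(H+1)^{2+1/d})$ provided $H+1\le c(\rho/\delta)^d$. The second uses no proximity sensing and takes time $O(D(1+n\delta/D)^{1/(d+1)})$. Conversely, suppose the sensor error is a fixed fraction of $\delta$, $\rho\ge\delta$, and $H\ge C(\rho/\delta)^d$. Then, on acyclic networks with half of the agents in one follower level and $n\le c(D/\delta)^d$, no deterministic controller improves on the order of the second bound.

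## I. Introduction

Resilient consensus algorithms such as W-MSR [2] let a network agree on a value although some of its members lie. When the value is a position, the agents must also avoid each other on the way, and the two goals conflict. An agent that yields to everything it detects can be kept from its place forever by one adversary standing there. An agent that ignores a detection may hit a normal agent.

Usevitch, Garg and Panagou [1] studied finite-time resilient formation with bounded inputs on Resilient Directed Acyclic Graphs (RDAGs) with parameter $3F+1$. They left safety among the normal agents as future work. Resilient leader-following is known on strongly $(2F+1)$-robust digraphs [3], [4], including in finite time with bounded inputs [5], but these results do not address collisions.

The barrier functions of [7] keep a safe set invariant when the identities of the adversaries are known. In [8], collision avoidance is combined with resilient consensus under a specific class of attacks. In [9], spoofed robots are rejected by means of additional trust observations. Without adversaries, a central planner can reconfigure well-separated robots in time proportional to the largest displacement [11], [12]. To our knowledge, no earlier work determines how quickly a formation can be reached safely when some detections are false and the agents cannot tell which.

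We call a false detection a *ghost*. It may be an adversarial agent nearby or a spoofed sensor return [10]. In the model of Section II, with unit speed and the broadcast time omitted, this paper contributes the following.

1. If $H+1\le c(\rho/\delta)^d$, safe formation takes time $O(D+\delta(H+1)^{2+1/d})$ on every strongly $(2F+1)$-robust digraph. The constants depend only on $d$. For well-separated configurations, $D$ can be replaced by a known bound on the displacements. This is the order attained by central planning in [11], up to the additive term (Theorem 1).
2. On the same digraphs, safe formation takes time $O(D(1+n\delta/D)^{1/(d+1)})$ with no proximity sensing at all (Theorem 2).
3. Suppose the ghosts can fill the sensing range at the sensor's resolution, and $n\le c(D/\delta)^d$. On an RDAG with a follower level of $w$ agents, every deterministic controller needs time $\Omega(D(1+w\delta/D)^{1/(d+1)})$. Randomized controllers need time $\Omega(\delta w^{2/(d+1)})$ (Theorem 3).

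For a sensor error proportional to $\delta$, these results locate a threshold at $H\asymp(\rho/\delta)^d$, which is the number of agents that fit in the sensing range (Corollary 1). For a large, dense planar swarm on a wide RDAG, the optimal time has order $n^{1/2}$ below the threshold and $n^{2/3}$ above it.

Several ingredients come from earlier work. The broadcast is certified propagation [6], in the multi-leader form of [5]. Rounding robots to a grid is standard; see [11]. Balancing load one coordinate at a time is the dimension-exchange idea of [13]. Our lower bound is related in spirit to the one for oblivious packet routing [14], although its proof is different.

Section II states the problem, and Section III reduces it to motion on a lattice. Sections IV and V give the two controllers, Section VI proves the lower bound, and Section VII concludes.

## II. Modeling and Problem Formulation

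### A. Notation

The network is a digraph $\mathcal D=(\mathcal V,\mathcal E)$ on $n$ agents, and $\mathcal V_i$ is the set of in-neighbors of $i$. The leaders form the set $\mathcal L$ and the adversaries form the set $\mathcal A$; these sets may intersect. All agents in $\mathcal N=\mathcal V\setminus\mathcal A$, including the behaving leaders, are called *normal*. We assume that $\mathcal A$ is $F$-local: $|\mathcal V_i\cap\mathcal A|\le F$ for every $i\in\mathcal N$.

The norm $\|\cdot\|$ is Euclidean, $e_k$ is the $k$th unit vector, and $\mathbf 1$ is the all-ones vector. Points are *$\delta$-separated* if their pairwise distances are at least $\delta$. Unless stated otherwise, the positive constants $c,C$ and those in $O(\cdot)$ depend only on $d$.

### B. Problem Definition

Each normal agent has position $p_i\in\mathbb R^d$, $d\ge2$, and dynamics
$$\dot p_i=u_i,\qquad \|u_i\|\le u_M. \tag{1}$$
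As in [1], agent $i$ has an offset $\xi_i$, we write $\tau_i=p_i-\xi_i$, and the goal is $\tau_i=\tau_L$ for a fixed reference $\tau_L$. We call $\tau_L+\xi_i$ the *slot* of $i$.

The data are *admissible* if the offsets are $\delta$-separated, the initial positions of the normal agents are $\delta$-separated, and
$$\|\xi_i\|_\infty\le D,\qquad \|p_i(0)-\tau_L\|_\infty\le D\qquad(i\in\mathcal N),$$
where $D\ge\delta$. Each agent knows its own offset and the design parameters. Each normal leader also knows $\tau_L-\tau_i(0)$. The agents share a clock and the directions of the axes.

*Network.* At multiples of a period $t_c$, agent $i$ obtains $\tau_j-\tau_i$ and a message from each $j\in\mathcal V_i$. If $j\in\mathcal A$, both are arbitrary and may depend on the recipient.

*Proximity sensor.* A reading of agent $i$ is a finite set $Y_i\subset\mathbb R^d$ of unlabeled points. For each other normal agent $j$ with $\|p_j-p_i\|\le\rho$, it contains a point within distance $\epsilon$ of $p_j-p_i$, where $0\le\epsilon\le\delta/2$. Besides one such point for each of these agents, it contains at most $H$ ghosts. The adversary chooses the errors and the ghosts separately for each reading. The choice $H=F$ corresponds to imposing the $F$-local model on the sensing neighborhood as well.

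A *controller* is a deterministic rule with memory. At a predetermined sequence of instants with no accumulation point, each agent uses all the data it has received to choose its messages and its input until the next instant.

**Definition 1.** A controller achieves *safe formation in time $T$* if, for all admissible initial positions, all $F$-local sets $\mathcal A$, and all adversarial behavior and sensor readings:

1. $\|p_i(t)-p_j(t)\|\ge\delta$ for all distinct $i,j\in\mathcal N$ and all $t\ge0$;
2. $\tau_i(t)=\tau_L$ for all $i\in\mathcal N$ and all $t\ge T$.

Separation from the adversaries cannot also be required, because an adversary may occupy a slot. Unlike [1], we let leaders move during the transient, because a ring of stationary leaders could enclose a slot.

### C. Graph Theoretical Conditions

**Definition 2.** An *$r$-ordering of depth $m$* is a partition of $\mathcal V$ into levels $\mathcal S_0=\mathcal L,\mathcal S_1,\dots,\mathcal S_m$ such that each agent outside $\mathcal S_0$ has at least $r$ in-neighbors in earlier levels. If, in addition, all in-neighbors of every agent lie in earlier levels, $\mathcal D$ is an *RDAG with parameter $r$*.

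The second notion is that of [1], with the in-degree bound used in its proofs made explicit.

Recall that $\mathcal D$ is *strongly $r$-robust* with respect to $\mathcal L$ if every nonempty set of non-leaders contains an agent with at least $r$ in-neighbors outside the set [3]. This holds exactly when $\mathcal D$ has an $r$-ordering. To build the ordering, apply the definition repeatedly to the set of agents not yet placed. For the converse, take a member of the given set whose level is lowest.

Our controllers require a $(2F+1)$-ordering and knowledge of a bound $m$ on its depth. Cycles are allowed, and the ordering itself need not be known.

## III. Reduction to Motion on a Lattice

### A. Acquiring the Reference

All normal agents stay at rest until time $mt_c$. The normal leaders are *informed* from the start. At each of the times $t_c,\dots,mt_c$, every informed agent $j$ sends $v_j=\tau_L-\tau_j$. An uninformed agent $i$ computes $v_j+(\tau_j-\tau_i)$ for each message received. If $F+1$ in-neighbors yield the same vector, it adopts that vector as $v_i$ and becomes informed.

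**Lemma 1.** If $\mathcal D$ has a $(2F+1)$-ordering of depth $m$, every normal agent knows $p_i(0)-\tau_L$ at time $mt_c$.

*Proof.* Any $F+1$ in-neighbors include a normal one. By induction over time, every adopted vector is therefore correct. An agent in $\mathcal S_k$ has at least $F+1$ normal in-neighbors in earlier levels. By induction on $k$, it is informed by time $kt_c$. Finally, $p_i(0)-\tau_L=\xi_i-v_i$. ∎

From then on, each agent tracks $p_i-\tau_L$ by integrating its input, and the network is not used again.

*Remark 1.* Messages are unnecessary if the initial positions are $(\delta+2\eta)$-separated for a known $\eta>0$. On becoming informed, agent $j$ displaces itself by the nonzero vector $\theta(v_j+3De_1)$. The common factor $\theta>0$ is chosen so that this vector has length at most $\min\{\eta,u_Mt_c\}$. Uninformed agents are still at rest, so they read $v_j$ from the change in $\tau_j-\tau_i$ and add it to the initial value of $\tau_j-\tau_i$. One extra period returns all agents to their initial positions.

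### B. Lattice and Control Law

Define the constants
$$Q=4d+1,\qquad J=3^dQ+4d,\qquad K=2J+1,\qquad \kappa=\lceil K^{1/d}\rceil,$$
and put $\Lambda=2\kappa\delta$ and $\lambda=1+2\kappa\sqrt d$. Choose distinct vectors $y_1=0,y_2,\dots,y_K$ in $\{0,\dots,\kappa-1\}^d$. The *site* with *address* $z\in\mathbb Z^d$ and *layer* $l\in\{1,\dots,K\}$ is the point
$$(z,l):=\tau_L+\Lambda z+2\delta y_l .$$
The sites are distinct points of $\tau_L+2\delta\mathbb Z^d$.

Let $z_i$ and $\zeta_i$ be integer vectors nearest to $\lambda(p_i(0)-\tau_L)/\Lambda$ and to $\lambda\xi_i/\Lambda$, respectively. They lie in $\{-R,\dots,R\}^d$, where $R=\lceil\lambda D/\Lambda\rceil$. Put $B=2R+1$, which has order $D/\delta$.

**Lemma 2.** The addresses $z_i$ of the normal agents are distinct, and so are the $\zeta_i$. In a common time $O(D/u_M)$, the normal agents can move from their initial positions to the sites $(z_i,1)$ while remaining $\delta$-separated. The same holds for moving from the sites $(\zeta_i,1)$ to the slots.

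*Proof.* During a common interval of length $(\lambda-1)\sqrt d\,D/u_M$, agent $i$ moves at constant velocity to $\tau_L+\lambda(p_i(0)-\tau_L)$. All distances increase, and the resulting points are $\lambda\delta$-separated.

Each agent then moves straight to $(z_i,1)$, a distance of at most $\sqrt d\,\Lambda/2$. During this step all distances remain at least $\lambda\delta-\sqrt d\,\Lambda=\delta$. In particular, the $z_i$ are distinct. For the last claim, apply this construction to the slots and reverse time. ∎

All remaining motion consists of *moves*. A move is specified by a vector $v\in2\delta\mathbb Z^d$. Let $\omega_v(t)$ be the velocity of a point that travels at speed $u_M$ along three legs:

- straight from $0$ to $\delta\mathbf 1$;
- to $v+\delta\mathbf 1$, changing one coordinate at a time;
- straight to $v$.

During the move, agent $i$ applies
$$u_i(t)=\chi_i\,\omega_v(t),\qquad \chi_i\in\{0,1\}. \tag{2}$$
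If $\chi_i=1$, we say that the agent *rides* the move. The sequence of moves, called the *timetable*, is fixed in advance and common to all agents. An agent decides only which moves to ride.

A move is *legal* if the normal agents occupy distinct sites both before and after it. A move that changes addresses by $z$, with or without a change of layer, has *cost* $1+\|z\|_1$. Its duration is at most $C\delta/u_M$ times its cost.

**Lemma 3.** The normal agents remain $\delta$-separated throughout a legal move.

*Proof.* The distance between two riders, or between two non-riders, does not change. Consider a rider and a non-rider. The non-rider's site differs from both endpoints of the rider's path.

On the first and last legs, the rider is within $\ell_\infty$-distance $\delta$ of an endpoint. Distinct sites have $\ell_\infty$-distance at least $2\delta$, so the two agents are at least $\delta$ apart.

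On the middle leg, at least $d-1\ge1$ coordinates of the rider, measured from $\tau_L$, are odd multiples of $\delta$. All coordinates of the non-rider are even multiples of $\delta$. Again the distance is at least $\delta$. ∎

Suppose a timetable of total cost $\Gamma$ takes every normal agent from $(z_i,1)$ to $(\zeta_i,1)$ by legal moves. Let the agents stop on reaching their slots. Lemmas 1–3 then give safe formation in time
$$T\le mt_c+C\,\frac{D+\delta\Gamma}{u_M}. \tag{3}$$

## IV. Formation with Sparse Ghosts

### A. Routing Algorithm

The adversary can make any one site look occupied, but it cannot do so for more than $H$ empty sites at once. We therefore always offer an agent more than $H$ sites. If it can use none of them, it has met real congestion, and real congestion can be bounded by counting.

Put $b=\lceil(H+1)^{1/d}\rceil$ and $G=b^d$, so that $H<G\le2^d(H+1)$. Layers $1,\dots,J$ are *parking* layers, layers $J+1,\dots,2J$ are *carrier* layers, and layer $K$ is the *transit* layer.

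The *cell* with index $x\in\mathbb Z^d$ consists of all sites with address in $bx+\{0,\dots,b-1\}^d$. It has $G$ sites in each layer. Its *load* is the number of normal agents in it. Its *height* is the highest parking layer that they occupy, or $0$ if there is none. For $s$ a power of two, an *$s$-block* consists of the $s^d$ cells with a common value of $\lfloor x/s\rfloor$, taken coordinatewise. This value is the index of the block.

A site *looks free* to agent $i$ if $Y_i$ has no point within distance $\epsilon$ of the site's position relative to $p_i$. The sensor is read only between moves.

**Unloading round.** List the $JG$ carrier sites of a cell, in the same order for all cells. A round has one turn for each entry of the list. At the start of a turn, the agent on that site, if there is one, may select a parking site in its current cell. If it does, it enters the transit layer, walks within the cell to the selected address, and enters the selected layer.

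The timetable of a turn has one move into the transit layer, $b-1$ unit moves in each of the $2d$ axis directions, and $J$ moves out of the transit layer. At most one normal agent per cell is active in a turn. Hence the turn is legal whenever the selected sites hold no normal agent. A round has cost $U=O(Gb)$.

**Sweep.** The input is a partition of the cells into *classes* of the form $\{x+j\sigma e_k:0\le j<M\}$. The axis $k$, the stride $\sigma$ and the size $M$ are the same for all classes. All normal agents start in parking layers.

1. Each agent moves from its layer $l$ to the carrier layer $J+l$.
2. For $j=1,\dots,J$, perform *lap $j$*. All agents still in carrier layers move together through the $2M-1$ cell displacements
$$-(M-1)\sigma e_k,\ -(M-2)\sigma e_k,\ \dots,\ (M-1)\sigma e_k,$$
and then return to displacement $0$. An unloading round is run at each of these $2M-1$ displacements.
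3. In its turn during lap $j$, an agent checks whether its current cell belongs to the class in which it began the sweep. If so, and if some site in layers $1,\dots,j$ of that cell looks free, it selects the first such site in a fixed order.

**Balance$(s)$.** Let $s=2^e$ and $\sigma=2^{\lfloor e/2\rfloor}$. Write the position of a cell in its $s$-block as $\sigma x'+x''$, where $0\le x'_k<s/\sigma$ and $0\le x''_k<\sigma$. Run one sweep for each of the $2d$ digits $x'_k,x''_k$. In that sweep, a class consists of the cells of one block that differ only in that digit.

**Transfer$(s)$.** Suppose all heights are at most $Q$. Suppose also that, for each agent, the index of the $s$-block containing $\zeta_i$ minus the index of its current $s$-block is a vector $\beta_i\in\{-1,0,1\}^d$. Number these $3^d$ vectors by $\iota(\beta)\in\{0,\dots,3^d-1\}$. Each agent first moves from its layer $l$ to layer $l+Q\iota(\beta_i)$. Then, for each $\beta$, the agents with $\beta_i=\beta$ change their addresses by $bs\beta$.

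**Algorithm 1.** Let $s_0\ge1$ be the least power of two with $bs_0\ge B$.

1. For $s=s_0,s_0/2,\dots,1$, run Transfer$(s)$ and then Balance$(s)$.
2. Move every agent from its layer $l$ to layer $J+l$. Run one unloading round in which agent $i$ selects $(\zeta_i,1)$.

### B. Convergence Analysis

Throughout this subsection, assume
$$\rho\ge4\kappa\sqrt d\,\delta\,(H+1)^{1/d}. \tag{4}$$

**Lemma 4.** Consider an agent in a carrier layer and the parking sites of its cell. A site that looks free holds no normal agent. Among the sites that hold no normal agent, at most $H$ fail to look free.

*Proof.* A cell has diameter at most $\sqrt d\,\Lambda b$, which is at most $\rho$ by (4). So every other normal agent in the cell is detected, and this gives the first claim.

Distinct sites are at least $2\delta>2\epsilon$ apart, so each point of $Y_i$ marks at most one site. All normal agents are on sites when the sensor is read, and the point produced by such an agent marks its own site. Empty sites can therefore be marked only by ghosts. ∎

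**Lemma 5.** Suppose all loads are at most $(J-1)G$ before a sweep. Then the sweep is legal, and every normal agent ends parked in its own class. If a class has mean load $\mu$ before the sweep, each of its cells ends with height at most $\mu/G+2$. The cost is $O(M\sigma b+MU)$.

*Proof.* Step 1 is legal because the carrier layers are initially empty. The displacements in Step 2 translate all occupants of the carrier layers together, so they are legal. The unloading rounds are legal by Lemma 4.

Suppose an agent of the class is still in a carrier layer at the end of lap $j$. During that lap it visited every cell of the class. In each one, none of the $jG$ permitted sites looked free. By Lemma 4, each of these cells held at least
$$jG-H>(j-1)G$$
parked normal agents. These agents belong to the class, and they do not move again during the sweep. Hence $\mu>(j-1)G$.

It follows that all agents of the class have parked by the end of lap $\lceil\mu/G\rceil+1\le J$. An agent that parks in lap $j$ uses a layer no higher than $j$, which gives the bound on the height. Each of the $J=O(1)$ laps costs $O(M\sigma b)$ for the displacements and $O(MU)$ for the rounds. ∎

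**Lemma 6.** Suppose all normal agents are parked, all heights are at most $3^dQ$, and each $s$-block contains at most $s^dG$ normal agents. Then Balance$(s)$ is legal, keeps each agent in its $s$-block, and ends with all agents parked and all heights at most $Q$. Its cost is $O(bs+\sqrt s\,U)$.

*Proof.* Regard the following as functions of the cell: $f_j$ is the load divided by $G$ after $j$ sweeps, and $h_j$ is the height after $j$ sweeps. Let $E_j$ be the operator that averages over the classes of sweep $j$. Whenever Lemma 5 applies, it gives
$$f_j\le h_j\le E_jf_{j-1}+2 . \tag{5}$$
We have $f_0\le3^dQ$. By induction, $f_{j-1}\le3^dQ+2(j-1)\le J-1$ for $j\le2d$, so Lemma 5 applies to every sweep.

Averaging is monotone and preserves constants. Iterating (5) therefore gives
$$h_{2d}\le E_{2d}\cdots E_1f_0+4d .$$
The product $E_{2d}\cdots E_1$ averages over all $2d$ digits, and hence over the whole block. The block mean of $f_0$ is at most $1$, so $h_{2d}\le Q$.

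Every class lies in one block, so no agent ends in a different block. Every sweep has $M\sigma\le s$ and $M\le\sqrt{2s}$, which gives the cost. ∎

**Theorem 1.** Suppose $\mathcal D$ has a $(2F+1)$-ordering of depth $m$ and (4) holds. The controller of Section III with Algorithm 1 achieves safe formation in time
$$T\le mt_c+\frac{C}{u_M}\Big(D+\delta(H+1)^{2+1/d}\Big). \tag{6}$$
The agents need to know neither $n$ nor the offsets of other agents.

Suppose in addition that the offsets and the initial positions of the normal agents are $\lambda\delta$-separated, and that a bound $\Delta\ge\max_{i\in\mathcal N}\|\tau_i(0)-\tau_L\|$ is known. Then a variant of the controller achieves (6) with $\Delta$ in place of $D$.

*Proof.* We show that the hypotheses of Transfer$(s)$ hold whenever it is called. At $s=s_0$, all agents are in layer $1$ and $\|z_i-\zeta_i\|_\infty\le B\le bs_0$, so they hold.

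Assume they hold at scale $s$. During the layer changes, each agent keeps its address and its layer modulo $Q$, so these moves are legal. Afterward, agents with different vectors $\beta_i$ are in different layers, and agents with the same vector move together. The address changes are therefore legal too. Transfer$(s)$ costs $O(bs)$, and it leaves all heights at most $3^dQ$.

Each normal agent is now in the $s$-block that contains its address $\zeta_i$. The $\zeta_i$ are distinct and a block has $s^dG$ addresses, so it holds at most $s^dG$ normal agents. By Lemma 6, Balance$(s)$ brings the heights back to at most $Q$ and keeps each agent in its block. If $s\ge2$, the indices of any two $(s/2)$-blocks in one $s$-block differ by at most $1$ in each coordinate. Thus the hypotheses hold at scale $s/2$.

After scale $1$, each agent is in the cell containing $\zeta_i$. Step 2 empties the parking layers and then fills distinct sites, so it is legal and completes the routing.

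Summing the costs over the scales gives
$$\Gamma=O\big(bs_0+\sqrt{s_0}\,Gb\big)=O\big(bs_0+G^2b\big)=O\big(B+(H+1)^{2+1/d}\big).$$
Here we used $2\sqrt{s_0}\,Gb\le bs_0+G^2b$ and $bs_0\le\max\{b,2B\}$. Now (3) gives (6).

Under the additional hypothesis, omit the dilation in Lemma 2 and round $(p_i(0)-\tau_L)/\Lambda$ and $\xi_i/\Lambda$ directly. The rounding step is safe by the same estimate, and it takes time $O(\delta/u_M)$. Algorithm 1 uses $B$ only as a bound on $\|z_i-\zeta_i\|_\infty$, so we may take $B=\lceil\Delta/\Lambda\rceil+1$. ∎

## V. Formation without Proximity Sensing

### A. Routing Algorithm

In this section each agent knows $n$ and its own index, and the sensor is never read. We separate the agents partly in space and partly in time.

Measure addresses from the corner $-R\mathbf 1$, so that $z_i,\zeta_i\in\{0,\dots,B-1\}^d$. Write $|z|$ for the sum of the coordinates of $z$. Put
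$$q=\big\lceil(n/B)^{1/(d+1)}\big\rceil,\qquad W=\lceil n/q^d\rceil .$$
Fix an injective map that gives each index $i$ a *group* $g_i\in\{0,\dots,q-1\}^d$ and a *rank* $\nu_i\in\{0,\dots,W-1\}$.

Agent $i$ chooses a lattice path from $z_i$ to $0$ that lowers one coordinate by one at each step. It also chooses a path from $0$ to $\zeta_i$ that raises one coordinate by one at each step. Let $z_i^{(j)}$ and $\zeta_i^{(j)}$ be the points of these paths with coordinate sum $j$. For $j\in\mathbb Z$, define
$$
P_i(j)=\begin{cases}
(Bg_i+z_i,\ 1), & j<-|z_i|,\\
(Bg_i+z_i^{(-j)},\ 2), & -|z_i|\le j\le0,\\
(Bg_i+\zeta_i^{(j-1)},\ 3), & 1\le j\le|\zeta_i|+1,\\
(Bg_i+\zeta_i,\ 4), & j>|\zeta_i|+1.
\end{cases}
$$
Consecutive terms are equal or differ by one of $2d+3$ moves. These are the three layer changes, a step $-e_k$ in layer $2$, and a step $e_k$ in layer $3$. A *tick* runs these $2d+3$ moves in a fixed order.

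**Algorithm 2.**

1. For each axis $k$, run $q-1$ moves that change the address by $Be_k$. Agent $i$ rides the first $g_{i,k}$ of them.
2. Run ticks numbered $k=-dB,\dots,dB+2W$. In tick $k$, agent $i$ goes from $P_i(k-2\nu_i)$ to $P_i(k+1-2\nu_i)$.
3. Undo the displacements of Step 1, using the opposite moves. Then change from layer $4$ to layer $1$.

### B. Convergence Analysis

**Lemma 7.** Algorithm 2 takes each normal agent from $(z_i,1)$ to $(\zeta_i,1)$ by legal moves. Its cost is $O(qB+W)$.

*Proof.* In Steps 1 and 3, the addresses of the normal agents are distinct modulo $B$ at all times between moves. These steps are therefore legal, and they cost $O(qB)$.

Since $|z_i|,|\zeta_i|\le d(B-1)$, Step 2 starts at $(Bg_i+z_i,1)$ and ends at $(Bg_i+\zeta_i,4)$. In layers $1$ and $4$, the addresses are again distinct modulo $B$.

A site $P_i(j)$ in layer $2$ or $3$ determines both $g_i$ and $j$. Between any two moves of tick $k$, we have $j\in\{k-2\nu_i,\ k+1-2\nu_i\}$, so $j$ determines $\nu_i$. The site thus determines $i$, and no two normal agents share it. Step 2 costs $O(B+W)$. ∎

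**Theorem 2.** Suppose $\mathcal D$ has a $(2F+1)$-ordering of depth $m$, and each agent knows $n$ and its own index. For every $\rho$ and $H$, the controller of Section III with Algorithm 2 achieves safe formation in time
$$T\le mt_c+C\,\frac{D}{u_M}\Big(1+\frac{n\delta}{D}\Big)^{1/(d+1)}. \tag{7}$$

*Proof.* The choice of $q$ gives
$$q\le1+(n/B)^{1/(d+1)},\qquad W\le1+B(n/B)^{1/(d+1)}.$$
By Lemma 7, $\Gamma=O\big(B(1+n/B)^{1/(d+1)}\big)$. Since $B$ has order $D/\delta$, (3) gives (7). ∎

## VI. Lower Bound with Dense Ghosts

### A. A Packing Inequality

Suppose that the trajectory of agent $i$ depends only on $i$ and on its starting point $a$. The trajectories that could leave $a$ must eventually separate, since they have different destinations. We show that each such separation needs its own region of space-time.

**Lemma 8.** Let $P\subset\mathbb R^d$ be finite, let the points $\xi_i$ be $1$-separated, and let $T\ge1/2$. Let $I$ be a finite set of pairs $(a,i)$ with $a\in P$. For each $(a,i)\in I$, let $\gamma_{a,i}:[0,T]\to\mathbb R^d$ be a $1$-Lipschitz path from $a$ to $\xi_i$. Suppose that all these paths lie in one ball of radius $2T$, and that
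$$\|\gamma_{a,i}(t)-\gamma_{a',i'}(t)\|\ge1\quad\text{for all }t,\text{ whenever }a\ne a'\text{ and }i\ne i'. \tag{8}$$
Then $|I|\le|P|+CT^{d+1}$.

*Proof.* Discard each pair whose starting point occurs in no other pair. This removes at most $|P|$ pairs. For a remaining pair $(a,i)$, define
$$\phi_{a,i}(t)=\min\big\{\|\gamma_{a,i}(t)-\gamma_{a,j}(t)\|:\ j\ne i,\ (a,j)\in I\big\}.$$
This function is continuous, with $\phi_{a,i}(0)=0$ and $\phi_{a,i}(T)\ge1$. Choose $t$ with $\phi_{a,i}(t)=1/2$, and assign to the pair the space-time point $(t,\gamma_{a,i}(t))$.

Suppose distinct pairs $(a,i)$ and $(a',i')$ are assigned points $(t,x)$ and $(t',x')$ with $|t-t'|+\|x-x'\|<1/2$. The Lipschitz bound gives
$$\|\gamma_{a,i}(t)-\gamma_{a',i'}(t)\|<1/2 .$$
There are three cases.

- If $a=a'$, this contradicts $\phi_{a,i}(t)=1/2$.
- If $a\ne a'$ and $i\ne i'$, it contradicts (8).
- If $a\ne a'$ and $i=i'$, choose $j\ne i$ attaining the minimum in $\phi_{a,i}(t)$. Then $\|\gamma_{a,j}(t)-\gamma_{a',i}(t)\|<1$, which contradicts (8).

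The assigned points are therefore at mutual distance at least $1/2$ in the norm $|t|+\|x\|$. They lie in the product of $[0,T]$ and a ball of radius $2T$. Comparing volumes bounds their number by $CT^{d+1}$. ∎

### B. Convergence Time Analysis

**Theorem 3.** Let $\mathcal D$ be an RDAG, with any parameter, in which some level $\mathcal S_k$, $k\ge1$, has $w\ge1$ agents. Suppose that $\epsilon>0$ and
$$n\le2^{-d-1}(D/\delta)^d,\qquad H\ge\big(2\sqrt d\,(1+\rho/\epsilon)\big)^d .$$
The following hold for every admissible choice of offsets and every $t_c$.

(a) Every controller that achieves safe formation in time $T$ satisfies
$$T\ge c\,\frac{D}{u_M}\Big(1+\frac{w\delta}{D}\Big)^{1/(d+1)} .$$

(b) Suppose a controller with shared randomness meets both conditions of Definition 1 with probability at least $0.95$, for each admissible initial state and each adversary strategy. Then $T\ge c\,\delta\,w^{2/(d+1)}/u_M$.

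Both bounds hold even if every agent knows the graph, all offsets, $\tau_L$, and its own absolute position.

*Proof.* Choose units and origin so that $\delta=u_M=1$ and $\tau_L=0$. Take $\mathcal A=\emptyset$.

*Initial states.* Start every agent outside $\mathcal S_k$ in its slot. Let $P$ be the set of integer points of $[-D,D]^d$ at distance at least $1$ from all these slots. The cube contains at least $D^d$ integer points, and each slot excludes at most $2^d$ of them. Hence
$$|P|\ge D^d/2\ge2^dn .$$
Every placement of the agents of $\mathcal S_k$ on distinct points of $P$ is admissible.

In both (a) and (b), each $a\in P$ must therefore be within distance $T$ of each $\xi_i$, $i\in\mathcal S_k$. This implies $T\ge1/2$ and $|P|\le(2T+1)^d$, so
$$T\ge cD. \tag{9}$$
It also shows that every $1$-Lipschitz path on $[0,T]$ ending at one of these slots stays within distance $2T$ of any fixed point of $P$.

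*Sensor readings.* Let $Y^*$ be the set of points of $(2\epsilon/\sqrt d)\mathbb Z^d$ with norm at most $\rho+\epsilon$. Every vector of norm at most $\rho$ is within $\epsilon$ of $Y^*$, and
$$|Y^*|\le\big(1+\sqrt d\,(1+\rho/\epsilon)\big)^d\le H .$$
Thus $Y^*$ is a valid reading in every configuration. The adversary supplies it to every agent at all times.

By induction over the levels, the trajectory and messages of an agent are now determined by its own initial position and those of the earlier levels. The earlier levels are fixed. Consequently, an agent $i\in\mathcal S_k$ that starts at $a\in P$ follows a path $\gamma_{a,i}$ that does not depend on where the other agents of $\mathcal S_k$ start.

*Part (a).* Any two pairs $(a,i)$ and $(a',i')$ with $a\ne a'$ and $i\ne i'$ occur together in some admissible placement. Safety therefore implies (8) for $I=P\times\mathcal S_k$. Lemma 8 gives $(w-1)|P|\le CT^{d+1}$. Combining this with (9) and $D\ge1$ yields
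$$T^{d+1}\ge c\,(D^{d+1}+wD^d).$$

*Part (b).* Since $T\ge1/2$, we may assume that $w$ exceeds a large absolute constant. Keep only $w$ points of $P$, and place the agents of $\mathcal S_k$ on them by a uniformly random bijection. By averaging, we can fix the controller's random seed so that it succeeds with probability at least $0.95$ over this bijection. The paths $\gamma_{a,i}$ are then defined as before.

Call a pair *good* if $\gamma_{a,i}(T)=\xi_i$. Each agent's starting point is uniform, so at least $0.95w^2$ pairs are good. Join two good pairs by an edge if they violate (8), and take a maximal matching in the resulting graph.

Suppose the matching has at least $w^2/8$ edges, and keep exactly $N=\lceil w^2/8\rceil$ of them. The bijection contains both ends of a given edge with probability $1/(w(w-1))$. Two matching edges involve four distinct pairs, so it contains both edges with probability at most $1/(w(w-1)(w-2)(w-3))$. By Bonferroni's inequality, safety fails with probability at least
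$$\frac{N}{w(w-1)}-\frac{N^2}{2w(w-1)(w-2)(w-3)} .$$
As $w\to\infty$, this tends to $\frac18-\frac1{128}>0.05$, which is a contradiction for large $w$.

The matching therefore has fewer than $w^2/8$ edges, and at least $0.7w^2$ good pairs are unmatched. By maximality, these pairs satisfy (8). Lemma 8 gives $0.7w^2\le w+CT^{d+1}$, which proves (b). ∎

*Remark 2.* Part (a) also holds for exact sensors of any range, provided $H\ge2n(3D/\delta)^d$. To see this, run a fictitious system consisting of the earlier levels and one copy of each $i\in\mathcal S_k$ at each $a\in P$. Let every member sense all other members in range, and let $\gamma_{a,i}$ be the resulting paths.

Take two copies with distinct indices and distinct starting points. Declare them and the earlier levels normal, and declare all other agents adversarial. No normal agent has an adversarial in-neighbor, so this set is $F$-local. The remaining members of the fictitious system can be presented as at most $H$ ghosts. The run is thus a valid execution for these two copies, and Lemma 8 applies as before.

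**Corollary 1.** Fix $\theta\in(0,1/2]$, and let $\epsilon=\theta\delta$ and $\rho\ge\delta$. Let $\mathcal D$ be an RDAG with parameter $2F+1$ that has a follower level of at least $n/2$ agents. Assume $n\le2^{-d-1}(D/\delta)^d$ and $mt_c\le D/u_M$. Let $T^*$ be the infimum of the times in which safe formation can be achieved. With constants depending only on $d$ and $\theta$,
$$
u_MT^*=\begin{cases}
\Theta(D), & \text{if } H+1\le c(\rho/\delta)^d\ \text{ and }\ D\ge\delta(H+1)^{2+1/d},\\[4pt]
\Theta\!\big(D(1+n\delta/D)^{1/(d+1)}\big), & \text{if } H\ge C(\rho/\delta)^d .
\end{cases}
$$

*Proof.* The first case follows from Theorem 1 and (9), whose derivation does not use the hypothesis on $H$. The second follows from Theorems 2 and 3(a). ∎

When $n$ has order $(D/\delta)^d$, the two times have orders $n^{1/d}$ and $n^{2/(d+1)}$, in units of $\delta/u_M$. By Theorem 3(b), randomization does not improve the second order.

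## VII. Conclusion

For synchronized agents in free space, safety among the normal agents can be added to finite-time resilient formation control on every strongly $(2F+1)$-robust digraph. The time this takes depends on the density of false detections. In the setting of Corollary 1, safety costs only a constant factor when the ghosts cannot fill the sensing range. When they can, the optimal time has the same order as with no sensor at all.

The constants in our controllers are large, and the analysis assumes exact timing, exact actuation and exact network measurements. We have not determined the best additive term in (6). Nor have we determined the threshold for sensors whose error is much smaller than $\delta$. Asynchronous clocks and bounded workspaces also remain open.

## References

[1] J. Usevitch, K. Garg, and D. Panagou, "Finite-time resilient formation control with bounded inputs," arXiv:1805.01551, 2018.

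[2] H. J. LeBlanc, H. Zhang, X. Koutsoukos, and S. Sundaram, "Resilient asymptotic consensus in robust networks," *IEEE J. Sel. Areas Commun.*, vol. 31, no. 4, 2013.

[3] A. Mitra and S. Sundaram, "Secure distributed observers for a class of linear time invariant systems in the presence of Byzantine adversaries," *Proc. IEEE CDC*, 2016.

[4] J. Usevitch and D. Panagou, "Resilient leader-follower consensus to arbitrary reference values in time-varying graphs," arXiv:1906.09096, 2019.

[5] J. Usevitch and D. Panagou, "Resilient leader-follower consensus with time-varying leaders in discrete-time systems," arXiv:1906.08254, 2019.

[6] C.-Y. Koo, "Broadcast in radio networks tolerating Byzantine adversarial behavior," *Proc. ACM PODC*, 2004.

[7] J. Usevitch and D. Panagou, "Adversarial resilience for sampled-data systems under high-relative-degree safety constraints," arXiv:2102.05014, 2021.

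[8] H. Lee and D. Panagou, "Distributed resilience-aware control in multi-robot networks," arXiv:2504.03120, 2025.

[9] F. Mallmann-Trenn, M. Cavorsi, and S. Gil, "Crowd vetting: Rejecting adversaries via collaboration, with application to multi-robot flocking," arXiv:2012.06291, 2020.

[10] Y. Cao et al., "Adversarial sensor attack on LiDAR-based perception in autonomous driving," *Proc. ACM CCS*, 2019.

[11] E. D. Demaine, S. P. Fekete, P. Keldenich, H. Meijer, and C. Scheffer, "Coordinated motion planning: Reconfiguring a swarm of labeled robots with bounded stretch," arXiv:1801.01689, 2018.

[12] J. Yu, "Constant factor time optimal multi-robot routing on high-dimensional grids," *Proc. Robotics: Science and Systems*, 2018.

[13] G. Cybenko, "Dynamic load balancing for distributed memory multiprocessors," *J. Parallel Distrib. Comput.*, vol. 7, 1989.

[14] A. Borodin and J. E. Hopcroft, "Routing, merging, and sorting on parallel models of computation," *J. Comput. Syst. Sci.*, vol. 30, 1985.
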